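# The Price of Determinism: Tight Privacy Bounds for Approximations With Bounded Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The output of a secure computation can be distorted, within a hard bound, so that it reveals less about the private inputs. The distortion may be a random or a fixed function of the output. We determine how much min-entropy is lost, in the worst case over functions and priors, by using the best deterministic distortion instead of the best randomised one. Suppose that there are $k$ integer outputs and that each may be moved by at most $\Delta\ge1$. We prove that the worst-case loss is
$$\min\{k,\ 2\log k+2\log\log(2\Delta+1)\}$$
bits, up to an absolute additive constant, for all $k$ and $\Delta$. For one output it is exactly $\log\frac{4\Delta+1}{2\Delta+1}$ bits. For fixed $k$ it tends to $k$ bits as $\Delta$ grows, but comes within a constant of this limit only when $\Delta$ is doubly exponential in $k$. For $2\Delta$-sparse functions it lies between $2\log k-O(1)$ and $(3+o(1))\log k$ bits, uniformly in $\Delta$.

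**Keywords:** Quantitative information flow, hard distortion, derandomisation

## 1 Introduction

A secure computation hides its inputs but publishes its output, and the output alone may help an observer to guess an input. Ah-Fat and Huth [1] proposed to publish a *randomised $\Delta$-approximation* instead: a random value that depends only on the true output and always lies within distance $\Delta$ of it. They measure privacy by the min-entropy of a targeted input given the published value.

Their framework is randomised, yet both of their algorithms return deterministic approximations. For the functions they call sparse, the first is optimal among all approximations when the inputs are uniform. The second allows arbitrary priors, but is shown to be optimal only among deterministic approximations. This raises the question of how much privacy the randomness can contribute.

The answer matters in deployment. Coins must be generated inside the protocol and kept secret, and fresh noise can be averaged away when a computation is repeated on the same inputs [2]. A deterministic approximation has neither drawback.

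We call the largest amount of min-entropy that can be lost by giving up the coins the *price of determinism*. We study it for a single output, as in [1], and for $k$ outputs, such as the tallies of an election, each subject to the bound $\Delta$. Throughout, $\Delta\ge1$ and $w=2\Delta+1$.

**Contributions.** We prove the following.

1. For one output, the price is exactly $\log(2-1/w)$ bits, and a sparse function attains it (Theorem 2). This is also the exact worst-case loss of Algorithm 2 of [1] on sparse functions.
2. For fixed $k$, the price tends to $k$ bits as $\Delta\to\infty$ (Theorem 4).
3. For all $k$ and $\Delta$, the price is $\min\{k,2\log(k\log w)\}$ bits up to an absolute additive constant (Theorem 5). This is our main result.
4. For $2\Delta$-sparse functions, the price is between $2\log k-O(1)$ and $(3+o(1))\log k$ bits, whatever $\Delta$ is (Theorem 6).

**Outline of Paper.** Section 2 reviews earlier work, Section 3 explains our approach and Section 4 fixes the model. Section 5 proves the upper bounds and settles the scalar case. Section 6 reduces lower bounds to a covering problem, which Sections 7 and 8 analyse. Section 9 treats sparse functions. Section 10 discusses extensions and limitations, and Section 11 concludes.

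**Notations.** We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $[m]=\{0,\dots,m-1\}$. The average of a function $\lambda$ over a finite set $A$ is $\operatorname{av}_A\lambda$. The *window* of $o\in\mathbb Z^k$ is $W(o)=\{c\in\mathbb Z^k:\|c-o\|_\infty\le\Delta\}$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Related Works

**Information Flow in Secure Computation.** Bounded noise that is independent of the output was optimised in [3], and noise that depends on the output was introduced in [1]. By Theorem 2 of [1], no approximation gains more than $\log w$ bits over the exact output. This bounds the price of determinism by $\log w$, and the same argument gives $k\log w$ for $k$ outputs. We know of no better published bound for general functions and priors.

**Padding.** Reed and Reiter [4] and Simon, Petrui, Pinzón and Palamidessi [5] compute optimal deterministic and randomised paddings of file sizes, the latter for min-entropy. Their outputs are scalar and determined by the secret. Their concern is to compute each optimum, while ours is the largest gap between the two.

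**Hard Distortion in Information Theory.** Liao, Kosut, Sankar and Calmon [6] show that the least maximal leakage under hard distortion is the logarithm of a fractional covering number. For that measure, Lovász's theorem [7] bounds the price of determinism by $\log(1+k\ln w)$. For Shannon information, the strong functional representation lemma of Li and El Gamal [8] removes private randomness at a logarithmic cost. Neither result applies to the min-entropy of a specified input. Indeed, Theorem 5 shows that our price can be asymptotically twice the first of these bounds.

**Integrality Gaps.** The price of determinism is the logarithm of the integrality gap of an assignment problem whose costs are monotone norms; see [9] for such problems in general. For monotone submodular costs, Chekuri and Ene [10] prove a logarithmic gap. Ayyadevara, Bansal and Prabhu [11] combine covering instances at several scales to obtain a gap for a makespan objective. We also combine covering with scales, but all our constraint sets must be translates of one cube.

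We borrow several standard tools: shifted grids [12], randomised rounding for set cover, the folklore set cover instance formed by all halves of a set, the duality between maxima of linear forms and fractional covers [13], and the stopping-time argument for Carleson measures [14].

## 3 Objectives and Methodology

Two questions shape our approach.

Q1 What exactly is compared?

Q2 Why should randomness help?

**A1: The comparison.** Both approximations are tailored to the function and the prior, both see only the true output, and both obey the same bound $\Delta$. The observer knows the approximation but not its coins. Any difference in privacy is thus due to the coins alone.

**Example 1.** *A secret takes the values $-2,\dots,2$ with probabilities $\frac19,\frac29,\frac39,\frac29,\frac19$ and must be published with error at most $1$. Publishing a uniformly chosen admissible value in $\{-1,0,1\}$ lets the observer guess the secret with probability $\frac13$, as she could without seeing anything. Every deterministic rule lets her succeed with probability at least $\frac59$, by the proof of Theorem 2.*

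**A2: Two sources of loss.** A randomised approximation can spread each output thinly over many published values, whereas a deterministic one must commit to a single value. As in set cover, committing can multiply the guessing probability by about $\log|W(o)|=k\log w$. Separately, a randomised approximation can use the same published values for outputs at about $k\log w$ different scales, while a deterministic one pays for each scale. We show that the two losses can be made to multiply until their product reaches order $2^k$.

## 4 Background

We use the model of [1], extended coordinatewise to $k$ outputs, with Bayes vulnerability [15] as the measure of risk.

**Definition 1.** *An* instance *consists of independent, finitely supported random variables $Y$ (the target) and $Z$, and a function $f$ with values in $\mathbb Z^k$. Let $p(y,o)=\Pr[Y=y,\ f(Y,Z)=o]$. A* randomised $\Delta$-approximation *is a channel $\mathscr H(c\mid o)$ that vanishes unless $c\in W(o)$. It is* deterministic *if it is given by a function $c=h(o)$. Its* vulnerability *is*
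$$\mathrm V(\mathscr H)=\sum_c\max_y\sum_o p(y,o)\,\mathscr H(c\mid o).$$

The min-entropy of $Y$ given the published value is $-\log\mathrm V(\mathscr H)$.

**Definition 2.** *Let $\mathrm V^{\rm rand}$ and $\mathrm V^{\rm det}$ be the least vulnerabilities of randomised and of deterministic $\Delta$-approximations of an instance. Let*
$$\rho(k,\Delta)=\sup \mathrm V^{\rm det}/\mathrm V^{\rm rand},$$
*where the supremum is over all instances with $k$ outputs. The* price of determinism *is $\log\rho(k,\Delta)$.*

**Definition 3.** *A function is* $2\Delta$-sparse, *or just* sparse, *if $\|f(y,z)-f(y,z')\|_\infty>2\Delta$ for all $y$ and all $z\ne z'$. We write $\rho_{\rm sp}(k,\Delta)$ for the supremum above restricted to sparse functions.*

Let $Y$ and $Z$ take values in $\mathbb Z^k$. For a large integer $K$, the function $f(y,z)=y+Kz$ is sparse, and windows arising from different $z$ are disjoint. It therefore has the same two optima as the instance whose output is $Y$ itself. We use this to describe sparse examples.

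For a non-negative function $x$ on the possible outputs, put
$$\phi(x)=\max_y\sum_o p(y,o)\,x(o).$$
We write $\phi(S)$ when $x$ is the indicator of a set $S$. The functional $\phi$ is monotone, subadditive and positively homogeneous. Moreover, $\mathrm V(\mathscr H)=\sum_c\phi(\mathscr H(c\mid\cdot))$ and $\mathrm V(h)=\sum_c\phi(h^{-1}(c))$.

## 5 Removing the Randomness

We first record what any approximation must pay for single outputs and for windows.

**Lemma 1.** *Let $\mathscr H$ be a randomised $\Delta$-approximation and let $t_c=\phi(\mathscr H(c\mid\cdot))$. Then $\phi(\{o\})\le\sum_{c\in W(o)}t_c$ for all $o$, and*
$$\sum_o\phi(\{o\})\le w^k\,\mathrm V(\mathscr H),\qquad \sum_c\phi(W(c))\le(2w-1)^k\,\mathrm V(\mathscr H).$$

*Proof.* On the possible outputs, the indicator of $\{o\}$ is at most $\sum_{c\in W(o)}\mathscr H(c\mid\cdot)$. The indicator of $W(c)$ is at most $\sum_{\|c'-c\|_\infty\le2\Delta}\mathscr H(c'\mid\cdot)$. Apply $\phi$ and sum over $o$ or over $c$. Each term of $\mathrm V(\mathscr H)$ is counted at most $w^k$ or $(2w-1)^k$ times respectively. □

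**Theorem 1.** *We have $\rho(k,\Delta)\le(2-1/w)^k$.*

*Proof.* For $s\in[w]^k$, the windows centred on $s+w\mathbb Z^k$ partition $\mathbb Z^k$. Let $h_s$ send each of these windows to its centre; this is a shift of the truncation of [1]. The average of $\mathrm V(h_s)$ over $s$ is $w^{-k}\sum_c\phi(W(c))$. By Lemma 1, this is at most $(2-1/w)^k\,\mathrm V^{\rm rand}$. □

For one output, this bound is exact.

**Theorem 2.** *We have $\rho(1,\Delta)=\rho_{\rm sp}(1,\Delta)=2-1/w$.*

*Proof.* Let the output be $Y$, with $p(y)=(w-|y|)/w^2$ for $|y|\le w$. Publish a uniform element of $W(y)\cap W(0)$, a set of size $w-|y|$. Each of the $w$ published values contributes $1/w^2$, so $\mathrm V^{\rm rand}\le1/w$.

Now let $h$ be deterministic and let $c=h(0)$. The points $c\pm(\Delta+1)$ have probabilities $(\Delta\mp c)/w^2$. Neither can be sent to $c$, and they cannot be sent to a common value. Hence $\mathrm V(h)\ge(w+2\Delta)/w^2=(2w-1)/w^2$. Theorem 1 gives the converse. □

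When there are many outputs, we can do far better than truncation.

**Theorem 3.** *We have $\rho(k,\Delta)\le2+k^2\ln(w)\ln(2w-1)$.*

*Proof.* Fix $\mathscr H$ and $t_c$ as in Lemma 1. Let $M=k\ln w$ and $N=(2w-1)^k$. Draw independent thresholds $U_c$, uniform on $(0,1]$, and set
$$S_c=\{o: M\mathscr H(c\mid o)\ge U_c\}\subseteq W(c).$$
Let $h(o)$ be any $c$ with $o\in S_c$, and let $h(o)=o$ if there is none. Then $h$ is a deterministic $\Delta$-approximation, and subadditivity gives
$$\mathrm V(h)\le\sum_c\phi(S_c)+\sum_{o\notin\bigcup_cS_c}\phi(\{o\}).$$
An output lies in no $S_c$ with probability at most $\prod_ce^{-M\mathscr H(c\mid o)}=w^{-k}$. By Lemma 1, the second sum has expectation at most $\mathrm V(\mathscr H)$.

The indicator of $S_c$ is at most $M\mathscr H(c\mid\cdot)/U_c$, so $\phi(S_c)\le Mt_c/U_c$. When $U_c\le1/N$ we use $\phi(S_c)\le\phi(W(c))$ instead. Integrating,
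$$\mathbb E\,\phi(S_c)\le\phi(W(c))/N+Mt_c\ln N.$$
By Lemma 1, $\mathbb E\,\mathrm V(h)\le(2+M\ln N)\,\mathrm V(\mathscr H)$. Some choice of thresholds does at least this well. □

The next three sections show that the smaller of the bounds in Theorems 1 and 3 is always tight up to a constant factor.

## 6 From Covering Problems to Computations

We build instances from a covering problem on a grid $G=[m_1]\times\dots\times[m_k]$.

**Definition 4.** *A* corner box *is a set $B_1\times\dots\times B_k\subseteq G$ in which each $B_i$ is a non-empty initial or final segment of $[m_i]$. A* request *is a pair $(B,A)$, where $B$ is a corner box and $\emptyset\ne A\subseteq B$.*

*A* cover *of a family of requests is a collection of functions $\lambda_u\colon G\to\mathbb R_{\ge0}$, indexed by $u\in G$, such that every request $(B,A)$ has some $u\in B$ with $\operatorname{av}_A\lambda_u\ge1$. Its* cost *is $\sum_u\operatorname{av}_G\lambda_u$.*

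Each request will become an output. The box $B$ describes where that output may be sent, and $A$ is where the randomised approximation sends it. We first realise corner boxes as windows.

**Lemma 2.** *Let $L_1,\dots,L_k$ be positive integers with $m_i(2L_i-1)\le w$. There are an injection $\iota\colon G\to\mathbb Z^k$, a map $\pi\colon\mathbb Z^k\to G$, and for each corner box a set of $\prod_iL_i$ points of $\mathbb Z^k$, called its* codes, *with the following properties. Different boxes have no common code, and every code $o$ of $B$ satisfies*
$$\iota(B)\subseteq W(o),\qquad\pi(W(o))\subseteq B.$$

*Proof.* Taking products, it suffices to treat one coordinate. Let $D=2L-1$ and $\iota(j)=jD$. Let $\pi(c)$ be the $j\in[m]$ for which $jD$ is nearest to $c$. For $\theta\in[L]$, give the segment $\{0,\dots,r\}$ the code $rD+\theta-\Delta$. For $r\ge1$, give the segment $\{r,\dots,m-1\}$ the code $rD-\theta+\Delta$.

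We have $rD+\theta\le mD-L\le2\Delta$. Codes of the first kind are thus at most $\Delta$, while those of the second kind exceed $\Delta$. Since $\theta<D$, all codes are distinct. A window of the first kind starts at or below $0$ and ends at $rD+\theta$. A window of the second kind starts at $rD-\theta$ and ends above $(m-1)D$. The inclusions follow because $\pi$ is monotone and $\pi(rD\pm\theta)=r$. □

Next we choose a prior under which every deterministic approximation yields a cover.

**Lemma 3.** *Under the hypothesis of Lemma 2, consider a non-empty family of at most $\prod_iL_i$ requests. If every cover costs at least $\kappa$, then $\rho(k,\Delta)\ge\kappa$.*

*Proof.* Give each request $r=(B_r,A_r)$ its own code $o_r$ of $B_r$. Consider the polytope
$$P=\Big\{y=(y_r)_r\ge0:\ \sum_{r:\,j\in A_r}y_r/|A_r|\le1\ \text{ for all }j\in G\Big\}.$$
Let the secrets be the non-zero vertices $y$ of $P$, and put $p(y,o_r)=y_r/K$, where $K$ is a normalising constant. This joint distribution comes from an instance: let $Z=(Z_y)_y$ be independent of $Y$, with $Z_y$ distributed as $p(\cdot\mid y)$, and let $f(y,z)=z_y$. By linear programming duality, for all $x\ge0$,
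$$K\phi(x)=\max_{y\in P}\sum_ry_r\,x(o_r)=\min\Big\{\sum_{j\in G}\lambda(j):\ \lambda\ge0,\ \operatorname{av}_{A_r}\lambda\ge x(o_r)\text{ for all }r\Big\}.\tag{1}$$

Send $o_r$ to $\iota(j)$ for a uniform $j\in A_r$. By the definition of $P$, each published value contributes at most $1/K$. So $\mathrm V^{\rm rand}\le|G|/K$.

Now let $h$ be deterministic. For each published value $c$, let $\lambda^c$ attain the minimum in (1) for the indicator of $h^{-1}(c)$. Put $\lambda_u=\sum_{\pi(c)=u}\lambda^c$. This is a cover, since the request $r$ is served by $u=\pi(h(o_r))\in B_r$. Its cost is $K\,\mathrm V(h)/|G|$. Hence $\mathrm V(h)\ge\kappa|G|/K\ge\kappa\,\mathrm V^{\rm rand}$. □

## 7 Large Distortion Bounds

We now capture the loss due to scales. Let $b,R\ge1$ and $G'=[2^R]^b$. Starting from $G'$, bisect all current boxes along the coordinates $1,\dots,b,1,\dots,b,\dots$ in turn. The $2^s$ boxes present after $s$ steps are the *cells* of level $s$, for $0\le s\le bR$.

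For a cell $C$ and $\sigma\in\{-,+\}^b$, let $B(C,\sigma)$ be the smallest corner box containing $C$ whose $i$th side is an initial segment if $\sigma_i=-$ and a final segment if $\sigma_i=+$. To draw $(C,\sigma)$ *at random*, we choose uniformly a level, a cell of that level, and $\sigma$. Define
$$\Gamma=\Gamma(b,R)=\Big(2^{-b}+\frac7{bR+1}\Big)^{-1}\ \ge\ \frac18\min\{2^b,bR\}.\tag{2}$$
Requiring the box to contain a given point improves Markov's inequality by the factor $\Gamma$.

**Lemma 4.** *For all $u\in G'$, $\lambda\colon G'\to\mathbb R_{\ge0}$ and $\theta>0$,*
$$\Pr\big[u\in B(C,\sigma)\text{ and }\operatorname{av}_C\lambda\ge\theta\big]\le\frac{\operatorname{av}_{G'}\lambda}{\Gamma\theta}.$$

*Proof.* Fix a cell $C_0$. Let $C$ be uniform among its subcells $s$ levels below it, and write $s=qb+r$ with $0\le r<b$. The sides of $C$ are independent. If coordinate $i$ is bisected $v$ times in these $s$ steps, then $u_i\in C_i$ with probability at most $2^{-v}$. When $u_i\notin C_i$, exactly one value of $\sigma_i$ puts $u_i$ in the $i$th side of $B(C,\sigma)$. So that side contains $u_i$ with probability at most $(1+2^{-v})/2$.

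Therefore $\Pr[u\in B(C,\sigma)]\le(3/4)^r$ if $q=0$. If $q\ge1$, the probability is at most
$$2^{-b}(1+2^{-q})^b\le2^{-b}+2^{1-q}(3/4)^b,$$
because convexity gives $(1+x)^b\le1+2x(3/2)^b$ on $[0,\frac12]$. The sum of these bounds over all possible $s$ is at most
$$4+(bR+1)2^{-b}+2b(3/4)^b\le7+(bR+1)2^{-b}=(bR+1)/\Gamma.$$
For a random pair $(C,\sigma)$, it follows that
$$\Pr[C\subseteq C_0\text{ and }u\in B(C,\sigma)]\le\frac{|C_0|}{\Gamma\,|G'|}.\tag{3}$$

Every cell on which $\lambda$ has average at least $\theta$ lies in a maximal such cell. The maximal ones are disjoint, so their total size is at most $|G'|\operatorname{av}_{G'}\lambda/\theta$. Summing (3) over them proves the claim. □

**Theorem 4.** *For every $k$, $\lim_{\Delta\to\infty}\rho(k,\Delta)=2^k$.*

*Proof.* Take $b=k$, any $R$, and all requests $(B(C,\sigma),C)$. For any cover, a union bound and Lemma 4 give $1\le\sum_u\operatorname{av}_{G'}\lambda_u/\Gamma$. So every cover costs at least $\Gamma(k,R)$. Lemma 3 applies for all sufficiently large $\Delta$, and $\Gamma(k,R)\to2^k$ as $R\to\infty$. Theorem 1 gives the converse. □

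## 8 Arbitrary Distortion Bounds

To obtain the second loss, we use a set $J$ of $n$ points and make a request for each half of $J$. Serving these requests from points of $J$, each responsible only for itself, takes more than $n/2$ points. However, a cover may also use other points of the box. The next definition ensures that this saves little.

**Definition 5.** *Let $n\ge2$ be even. A* design of size $n$ *on a grid $G$ is a finite indexed family of* blocks *$(B,J)$, where $B$ is a corner box and $J\subseteq B$ has $n$ points. It comes with numbers $n_1,n_2,n_3\ge1$ and, for each block and each $u\in G$, a partition $J=J_1(u)\cup J_2(u)\cup J_3(u)$ with $|J_\tau(u)|\le n_\tau$. Parts may be empty. For a uniform block and a uniform $j\in J$, we require that:*

1. *$j$ is uniform on $G$;*
2. *$\Pr[u\in B\text{ and }j\in J_\tau(u)\mid j]\le1/n_\tau$ for all $u$, $\tau$ and $j$.*

A design multiplies the loss of Section 7 by a constant times $n$.

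**Lemma 5.** *Take a design of size $n$ on $G$ with $Q$ blocks, and let $G'=[2^R]^b$. On $G\times G'$, form the requests*
$$\big(B\times B(C,\sigma),\ A\times C\big)$$
*for all blocks $(B,J)$, all $A\subseteq J$ with $|A|=n/2$, and all $(C,\sigma)$. There are at most $Q\,2^{n+bR+b+1}$ of them, and every cover costs at least $n\Gamma/36$.*

*Proof.* The count holds because there are fewer than $2^{bR+1}$ cells. Let $(\lambda_{u,u'})$ be a cover, and fix a block and a pair $(C,\sigma)$. Call a triple $(u,u',\tau)$ *heavy* if
$$u\in B,\qquad u'\in B(C,\sigma),\qquad\sum_{j\in J_\tau(u)}\operatorname{av}_C\lambda_{u,u'}(j,\cdot)\ge\frac n6.$$
We claim that
$$\sum_{(u,u',\tau)\text{ heavy}}n_\tau>\frac n2.\tag{4}$$
Otherwise, some $A\subseteq J$ of size $n/2$ avoids $J_\tau(u)$ for every heavy triple. Take any $(u,u')\in B\times B(C,\sigma)$. Each of the three parts of $J$ then contributes less than $n/6$ to $\sum_{j\in A}\operatorname{av}_C\lambda_{u,u'}(j,\cdot)$. Hence $\operatorname{av}_{A\times C}\lambda_{u,u'}<1$, and the request for $A$ is not served. This proves (4).

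Now average (4) over a random pair $(C,\sigma)$ and a uniform block. For each block and triple, apply Lemma 4 to the point $u'$, the function $\sum_{j\in J_\tau(u)}\lambda_{u,u'}(j,\cdot)$ and $\theta=n/6$. Writing $\bar\lambda_{u,u'}(j)=\operatorname{av}_{G'}\lambda_{u,u'}(j,\cdot)$, we get
$$\frac n2\le\frac6\Gamma\sum_{u,u',\tau}n_\tau\,\mathbb E\Big[\mathbf 1_{u\in B}\cdot\frac1n\sum_{j\in J_\tau(u)}\bar\lambda_{u,u'}(j)\Big]\le\frac{18}\Gamma\sum_{u,u'}\operatorname{av}_G\bar\lambda_{u,u'}.$$
The last step uses both properties in Definition 5. The final sum is the cost of the cover. □

We need two designs. The first has short sides, so it fits even when $\Delta=1$.

**Lemma 6.** *For even $n$ with $2\le n\le2^{d/8}$, there is a design of size $n$ on $[2]^{2d}$ with $2^{3d}$ blocks.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $[2]^d$. We can thus greedily choose $n$ words of $[2]^d$ at pairwise distances greater than $d/4$.

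Group the $2d$ coordinates into $d$ pairs. A block is indexed by $x\in[2]^{2d}$ and a set $T$ containing one coordinate of each pair. Its box $B$ consists of the points that agree with $x$ outside $T$. Its set $J$ is obtained by adding each chosen word to $x$, modulo $2$, on the coordinates $T$. A uniform $j\in J$ is then uniform on the grid and independent of $T$.

Let $J_1(u)$ consist of the points of $J$ within distance $d/8$ of $u$. There is at most one. Let $J_2(u)$ be empty and let $J_3(u)$ be the rest. Take $(n_1,n_2,n_3)=(1,1,n)$, so that only $\tau=3$ needs checking. Given $j$, the event $u\in B$ requires $T$ to contain every coordinate where $u$ and $j$ differ. If there are more than $d/8$ of these, its probability is at most $2^{-d/8}\le1/n$. □

The second design has long sides, but its size can be as large as a constant times $2^a$ in dimension $a$. This is needed to reach order $2^k$.

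**Lemma 7.** *For $a\ge10$ and even $n$ with $2\le n\le2^{a-2}$, there is a design of size $n$ on $[n^a]^a$ with $n^{a^2}(2a)^a$ blocks.*

*Proof.* Write each coordinate as $a$ digits in base $n$, most significant first. A block is indexed by a grid point $x$, a vector $r\in\{1,\dots,a\}^a$ and $\sigma\in\{-,+\}^a$. Let $I_i$ be the interval of numbers that share their first $r_i-1$ digits with $x_i$. Let $B_i$ be the smallest initial or final segment, according to $\sigma_i$, that contains $I_i$.

For each $\gamma\in[n]$, form a point of $J$ by adding $\gamma$ modulo $n$ to digit $r_i$ of $x_i$, for all $i$ at once. Then $J\subseteq B$. A uniform $j\in J$ is uniform on the grid and independent of $(r,\sigma)$.

Say that $j$ *matches* $u$ in coordinate $i$ if $j_i$ and $u_i$ share their first $r_i$ digits. In each coordinate, at most one point of $J$ matches $u$. Put $j$ in $J_1(u)$ if it matches in more than $a/2$ coordinates, in $J_3(u)$ if it matches in none, and in $J_2(u)$ otherwise. We may take $(n_1,n_2,n_3)=(1,a,n)$.

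Fix $u$ and condition on $j$. Let $X$ count the coordinates $i$ in which $r_i$ is the first position where $u_i$ and $j_i$ differ. These events are independent and have probability at most $1/a$. So $\mathbb E\,2^X\le(1+1/a)^a\le e$. In an unmatched coordinate not counted by $X$, we have $u_i\notin I_i$, so $u_i\in B_i$ for only one value of $\sigma_i$. Averaging over $\sigma$ and then over $r$ gives, for every $v$,
$$\Pr[u\in B\text{ and at least }v\text{ coordinates are unmatched}\mid j]\le\mathbb E\,2^{X-v}\le e\,2^{-v}.$$
For $\tau=2$ take $v=a/2$, and note that $e\,2^{-a/2}\le1/a$. For $\tau=3$ take $v=a$, and note that $e\,2^{-a}\le1/n$. The case $\tau=1$ is trivial. □

We can now prove our main result.

**Theorem 5.** *For all $k\ge1$ and $\Delta\ge1$,*
$$\rho(k,\Delta)=\Theta\big(\min\{2^k,\ (k\log w)^2\}\big).$$
*Equivalently, the price of determinism is $\min\{k,2\log(k\log w)\}$ bits, up to an absolute additive constant.*

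*Proof.* The upper bound follows from Theorems 1 and 3. Since $\rho\ge1$, we may assume for the lower bound that $k$ exceeds a large absolute constant. Let $\ell=\log w>1$. In both cases below we apply Lemma 3 to the requests of Lemma 5, which gives $\rho\ge n\Gamma/36$. It suffices to check that there are at most $2^{k\ell/4}$ requests, and that Lemma 2 allows $\prod_iL_i\ge2^{k\ell/4}$.

*Case 1: $\ell\le k^4$.* Take
$$d=b=\lfloor k/48\rfloor,\qquad R=\lfloor\ell\rfloor,\qquad n=2\lfloor k\ell/16\rfloor.$$
Then $n\le k^5\le2^{d/8}$, so Lemma 6 provides a design. The logarithm of the number of requests is at most
$$3d+n+dR+d+1\le n+6d\ell\le k\ell/4.$$
The product grid has $3d$ coordinates, each with $m_i\le w$, and we give them $L_i=1$. We append $k-3d\ge k/2$ coordinates with $m_i=1$ and $L_i=\Delta+1\ge\sqrt w$. Thus $\prod_iL_i\ge2^{k\ell/4}$.

Since $dR\le k^5\le2^d$, inequality (2) gives $\Gamma\ge dR/8$. Hence $\rho=\Omega((k\ell)^2)$.

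*Case 2: $\ell>k^4$.* Use the design of Lemma 7, with
$$a=\lfloor k/2\rfloor,\qquad b=k-a,\qquad R=\lfloor\ell/16\rfloor,\qquad n=\min\{2^{a-2},\ 2\lfloor k\ell/32\rfloor\}.$$
The logarithm of the number of requests is at most
$$a^3+a\log(2a)+n+bR+b+1\le k^3+k\ell/8\le k\ell/4.$$
The sides of the product grid are $n^a\le2^{k^2}$ and $2^R$, and both are at most $\sqrt w$. Take $L_i=\lceil w^{1/4}\rceil$ for all $i$. Then $2L_i-1\le\sqrt w$ and $\prod_iL_i\ge2^{k\ell/4}$.

Both $n$ and $\Gamma$ are $\Omega(\min\{2^{k/2},k\ell\})$. Hence $\rho=\Omega(\min\{2^k,(k\ell)^2\})$. □

## 9 Sparse Functions

With one output, sparse functions are already the worst case. With many outputs and a large distortion bound, they are far from it.

If $f$ is sparse, each secret has at most one possible output in any window. So, for $x$ supported in a window,
$$\phi(x)=\max_o x(o)\,\phi(\{o\}).\tag{5}$$
This is the observation behind Theorem 3 of [1].

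We also use the $\varepsilon$-net theorem for axis-parallel boxes, which have VC dimension $2k$ [16]. It states that for every finitely supported probability measure on $\mathbb Z^k$ and every $0<\varepsilon\le\frac12$, some set of $O(k\varepsilon^{-1}\log\varepsilon^{-1})$ points of $\mathbb Z^k$ meets every box of measure greater than $\varepsilon$.

**Theorem 6.** *For all $k\ge1$ and $\Delta\ge1$,*
$$\Omega(k^2)\le\rho_{\rm sp}(k,\Delta)\le O\big(k^3\log^2(2k)\big).$$

*Proof.* The lower bound is proved in Appendix A. For the upper bound, fix $\mathscr H$ and $t_c$ as in Lemma 1. Tile $\mathbb Z^k$ by cubes $Q$ of side $kw$, and let $T_Q$ be the sum of $t_c$ over all $c$ within distance $\Delta$ of $Q$. Under a random shift of the tiling, each $c$ is counted $(1+2\Delta/(kw))^k\le e$ times on average. Fix a shift with $\sum_QT_Q\le e\,\mathrm V(\mathscr H)$.

Consider a cube that contains a possible output. By Lemma 1, $\phi(\{o\})\le T_Q$ for all $o\in Q$. For $1\le s\le s_0=\lceil k\log k\rceil$, consider the outputs in $Q$ with
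$$2^{-s}T_Q<\phi(\{o\})\le2^{1-s}T_Q.$$
By Lemma 1, their windows have measure greater than $2^{-s}$ under the probability measure $t_c/T_Q$ on the points within distance $\Delta$ of $Q$. We can therefore send these outputs to a net of $O(ks2^s)$ points. By (5), this costs $O(ks)\,T_Q$.

The remaining outputs in $Q$ have $\phi(\{o\})\le k^{-k}T_Q$. Send them to the centres of the $k^k$ windows that tile $Q$, at cost at most $T_Q$. By subadditivity, the total vulnerability is $O(ks_0^2+1)\sum_QT_Q$. □

Together with Theorem 3, this shows that $\rho_{\rm sp}(k,\Delta)$ has order exactly $k^2$ for each fixed $\Delta$.

## 10 Discussion and Future Works

**Other privacy measures.** The proofs of Theorems 1 and 3 use only that $\phi$ is monotone, subadditive and positively homogeneous. They therefore hold for dependent inputs, and for $g$-vulnerability [17] with any non-negative gain function. Theorems 4 and 5, and the value of $\rho(1,\Delta)$, are thus unchanged if the supremum also ranges over such gain functions.

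**Consequences for one output.** For any function and prior, the best of the $w$ shifted truncations is less than one bit from the randomised optimum. So is uniform noise on the window, whose vulnerability is the average computed in the proof of Theorem 1. In the min-entropy and $g$-entropy comparisons of [1], no approximation could therefore have beaten uniform noise by a full bit.

**Limitations.** Our results concern the worst case. The instances behind Theorems 4 and 5 have large input domains and specially chosen priors, and we make no claim that low degree polynomials behave as badly. We have not optimised the constant in Theorem 5, so Theorems 1 to 4 are more informative for small $k$. For sparse functions with unbounded $\Delta$, we do not know where the exponent of $k$ lies between $2$ and $3$. The price under other norms is also left open.

## 11 Conclusion

We determined the worst-case value of secret coins in approximations that see only the output and obey a hard bound in each coordinate. For one output, the coins are worth exactly $\log\frac{4\Delta+1}{2\Delta+1}$ bits of min-entropy. For $k$ outputs, they are worth $\min\{k,2\log(k\log w)\}$ bits up to an absolute constant. The better of two simple constructions, shifted truncation and threshold rounding, achieves this guarantee, and no deterministic construction can improve on it by more than a constant number of bits in the worst case.

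## Appendix

## A Proof of the Lower Bound in Theorem 6

We may assume that $k$ is large. Let $s\ge4$ be the largest even integer with $514s\le k$. We build subcubes that are easy to cover fractionally but hard to pierce, and then repeat them at $s+1$ scales.

**Tests.** Assign each of $s$ positions independently and uniformly to one of four classes. Let $g\colon\mathbb F_2^s\to\mathbb F_2^3$ return the parities on the first three classes. Flipping one bit of $x$ changes at most one bit of $g(x)$.

If $x$ has weight at least $3$, then $g(x)=111$ with probability at least $1/64$. Indeed, whatever the classes of the other positions, three positions in the support of $x$ can be assigned so as to produce this value. Since $2^s(1-1/64)^{64s}<1$, we can fix a list of $64s$ such maps so that each $x$ of weight at least $3$ is sent to $111$ by one of them.

**Subcubes.** Take $s$ main binary coordinates, and one test coordinate for each listed $g$ and each $v\in\mathbb F_2^3$. This makes $513s$ coordinates. For $x\in\mathbb F_2^s$ and a set $S$ of $s/2$ positions, define a subcube $B(x,S)$ as follows. Its main coordinates agree with $x$ outside $S$ and are free on $S$. Its coordinate $(g,v)$ is $0$ if $g(x)=v$, is $1$ if $g(x)=v+111$, and is free otherwise.

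For $u\in\mathbb F_2^s$, let $P(u)$ be the point with main coordinates $u$ whose coordinate $(g,v)$ is $0$ exactly when $g(u)$ is within distance $1$ of $v$. Then $B(x,S)$ contains the $s/2$ points $P(x+e_i)$ with $i\in S$, where $e_i$ is the $i$th unit vector.

**Piercing.** Let $X$ be a set of points that meets every $B(x,S)$. We show that $|X|\ge2^s/4$. Say that a point *serves* $x$ if it lies in some $B(x,S)$. By the choice of tests, the words served by one point are at pairwise distance at most $2$. By Kleitman's theorem [18], such a set of words has at most $s+1$ elements.

Suppose that no point of $X$ has main coordinates $x$. Then more than $s/2$ points of $X$ serve $x$. Otherwise, we could choose for each of them a position where it differs from $x$, and take $S$ to avoid these positions, so that $X$ would miss $B(x,S)$. Hence $(2^s-|X|)\,s/2\le(s+1)|X|$, which gives $|X|\ge2^s/4$.

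**Scales.** Append $s$ further binary coordinates. For each binary word $\omega$ of length $l\in\{0,\dots,s\}$, let $C_\omega\subseteq[2]^s$ be the set of its extensions. Give each distinct box $B(x,S)\times C_\omega$ the weight $2^{-l}$. Pad the grid to dimension $k$ with sides $m_i=1$, and apply Lemma 2 with all $L_i=1$. Let $Y$ be the code of a box drawn in proportion to its weight, and let the output be $Y$. By the remark after Definition 3, a sparse function has the same optima. We omit the common normalising factor below.

For the randomised approximation, send the code of $B(x,S)\times C_\omega$ to the image under $\iota$ of a uniform point of $\{P(x+e_i):i\in S\}\times C_\omega$. This set has $(s/2)2^{s-l}$ points. By (5), each of the at most $2^{2s}$ published values contributes $2^{1-s}/s$. So $\mathrm V^{\rm rand}\le2^{s+1}/s$.

Now consider a deterministic approximation. For each $\omega$, the values it publishes yield under $\pi$ a set that meets every $B(x,S)\times C_\omega$. There are therefore at least $2^s/4$ of them. Different words of the same length use different values, so the boxes of weight $2^{-l}$ use at least $2^{l+s}/4$ values.

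A value used by the lengths in a set $\Lambda$ contributes $\max_{l\in\Lambda}2^{-l}\ge\sum_{l\in\Lambda}2^{-l-1}$. Thus $\mathrm V^{\rm det}\ge(s+1)2^s/8$, and
$$\mathrm V^{\rm det}/\mathrm V^{\rm rand}\ge s^2/16=\Omega(k^2).\qquad\square$$
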